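\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=27mm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{\bf Failure Rate of the Steklov Trajectory Method\\ for Random Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sf The trajectory method of Ar{\i}kan, Burachik and Kaya follows a minimizer of the Steklov regularization of a univariate function while the averaging window shrinks. In experiments with random polynomials, its failure rate rose with the degree. We prove that this trend reverses. If the critical points of a polynomial of even degree $n$ are independent and uniformly distributed on an interval, then the probability of failure is asymptotic to $2(3-\sqrt5)/(3\log n)$. We also show that the uniform distribution is a threshold case. When the critical points have the Beta$(\alpha,\alpha)$ distribution, the probability is asymptotic to an explicit multiple of $n^{1/\alpha-1}$ for $\alpha>1$, and it stays away from zero for $1/2<\alpha<1$.}
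\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Global optimization, Steklov regularization, trajectory methods, random polynomials, average-case analysis.}
\end{verse}

\section{Introduction}

Averaging a function $f$ over a window $[x-t,x+t]$ suppresses its oscillations. The average $\mu(x,t)$ is known as the Steklov function. Ar{\i}kan, Burachik and Kaya~\cite{ABK} showed that $\mu(\cdot,t)$ is convex for large $t$, for a class of functions that includes monic polynomials of even degree. They proposed to minimize $f$ globally by following the minimizer of this convex function down to $t=0$ along the solution of an ordinary differential equation (ODE) -- see Algorithm~\ref{algo} below.

The method is proved in~\cite{ABK} to work for quartic polynomials. In higher degrees it was tested on random polynomials with extrema drawn uniformly from an interval. For the degrees $4$, $6$, $8$, $10$, $12$, $14$ and $20$, the observed failure rates were $0$, $1$, $2$, $4$, $4$, $4$ and $7$ per cent~\cite[Table~1]{ABK}. Where is this sequence heading? The number of local minima grows with the degree, and a single turning point is enough to stop the trajectory, so one might expect the rate to keep rising.

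We show that it tends to zero. Let $p_n$ be the probability of failure for a polynomial of even degree $n$ whose $n-1$ critical points are independent and uniform. Our main result, Theorem~\ref{thm:rate}, states that
\begin{equation}\label{eq:main}
p_n\sim\frac{2\,(3-\sqrt5)}{3\,\log n}\,.
\end{equation}
The logarithm marks a threshold. Give the critical points a density proportional to $[x(1-x)]^{\alpha-1}$. For $\alpha>1$, the same theorem shows that $p_n$ is asymptotic to an explicit multiple of $n^{1/\alpha-1}$. For $1/2<\alpha<1$, Theorem~\ref{thm:unbounded} shows that $\liminf p_n>0$.

The proof also identifies the polynomials on which the method fails. In the uniform case the oscillations of $f$ are typically much larger at one end of the interval than at the other. Up to an event of probability $o(1/\log n)$, failure occurs exactly when the two outermost critical points at that end are between $2\sqrt5/3$ and $2$ units apart. The unit is the length of the interval divided by $n\log n$ -- see Proposition~\ref{prop:outcome}.

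The closest earlier work is~\cite{ABK} itself. Burachik and Kaya~\cite{BK} extended the method to multivariate quartic polynomials, for which they gave a counterexample and further random experiments. Wang~\cite{Wang} studied the analogous trajectories for Gaussian smoothing. An older method~\cite{ZZL}, based on quadratic regularization, can fail already for quartics~\cite{ABK15}; Corollary~\ref{cor:quad} shows that its failure rate tends to one. We know of no earlier theorem on the failure rate of any of these methods in high degree.

Two ideas used below come from elsewhere. The ends of the window move so as to stay at equal heights on the graph of $f$, as in the mountain climbing problem~\cite{Whi}. Moreover, near a typical zero, a polynomial with independent zeros behaves like a linear factor times an exponential. This is the mechanism behind the pairing of zeros and critical points studied in~\cite{KS,OW}. We need a version of it for the antiderivative at the outermost real zeros, with estimates over the whole interval and with an exceptional probability smaller than $p_n$.

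Section~2 recalls the method and gives deterministic conditions for its success and failure. Section~3 introduces the random polynomials. Sections~4 and~5 treat $\alpha\ge1$ and $1/2<\alpha<1$, respectively. Section~6 makes comparisons with quadratic regularization and with the experiments in~\cite{ABK}.

\section{The Steklov Trajectory Method}

Throughout, $f$ is a polynomial of even degree $n\ge4$ with positive leading coefficient and with $N:=n-1$ real critical points $r_1<\dots<r_N$. Its Steklov function $\mu(x,t):=\frac1{2t}\int_{x-t}^{x+t}f(y)\,dy$ satisfies
\begin{equation}\label{eq:mu}
2t\,\mu_x(x,t)=f(x+t)-f(x-t)\,,\qquad 2t\,\mu_{xx}(x,t)=f'(x+t)-f'(x-t)\,.
\end{equation}

\begin{algorithm}[{\cite[Algorithm~1]{ABK}}]\label{algo}\
\begin{description}
\item[Step 1] Take $t_0>0$ such that $\mu(\cdot,t_0)$ is convex, and let $x_0$ be its minimizer.
\item[Step 2] On $(0,t_0]$, solve
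\begin{equation}\label{eq:ode}
\dot x(t)=-\frac{f'(x(t)+t)+f'(x(t)-t)}{f'(x(t)+t)-f'(x(t)-t)}\,,\qquad x(t_0)=x_0\,.
\end{equation}
\item[Step 3] Return $\lim_{t\to0^+}x(t)$.
\end{description}
\end{algorithm}

We say that the algorithm {\em succeeds} if \eqref{eq:ode} has a solution on $(0,t_0]$ along which the denominator does not vanish, and this solution tends to a global minimizer of $f$. Otherwise it {\em fails}. The ODE is the differentiated form of
\begin{equation}\label{eq:chord}
f(x(t)-t)=f(x(t)+t)\,,
\end{equation}
so every solution satisfies \eqref{eq:chord}. The next two lemmas hold for every choice of $t_0$ allowed in Step~1.

\begin{lemma}[Success]\label{lem:success}
Suppose that $f$ has a unique global minimizer $x^*$ and that
\begin{equation}\label{eq:S}
f'(a)<f'(b)\quad\mbox{whenever}\quad a<x^*<b\ \mbox{ and }\ f(a)=f(b)\,.
\end{equation}
Then Algorithm~\ref{algo} succeeds.
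\end{lemma}
\begin{proof}
For each $t>0$, \eqref{eq:mu} gives $\mu_x(x^*-t,t)<0<\mu_x(x^*+t,t)$. By \eqref{eq:S}, $\mu_{xx}>0$ at every zero of $\mu_x(\cdot,t)$ between these two points. Hence there is exactly one such zero $x(t)$. By the implicit function theorem, $x(\cdot)$ is smooth and satisfies the ODE. A nonconstant convex polynomial has at most one critical point, so $x(t_0)=x_0$. Finally, $|x(t)-x^*|<t$.
\end{proof}

\begin{lemma}[Failure]\label{lem:failure}
Suppose that $f(r_N)<f(r_1)$, and that there are $a\in(r_1,r_2)$ and $b>r_N$ such that $f(a)=f(b)$ and
\begin{equation}\label{eq:F}
f'(y)<f'(a)\quad\mbox{for all } y\in[(a+b)/2,\,b]\,.
\end{equation}
Then no continuous function on $(0,t_0]$ satisfies \eqref{eq:chord} and $x(t_0)=x_0$. In particular, Algorithm~\ref{algo} fails.
\end{lemma}
\begin{proof}
Convexity of $\mu(\cdot,t_0)$ gives $f'(a+2jt_0)\ge f'(a)$ for $j=1,2,\dots$. If $2t_0\le b-a$, then one of the points $a+2jt_0$ lies in $[(a+b)/2,b]$, contrary to \eqref{eq:F}. So $2t_0>b-a$.

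The function $y\mapsto f(y+2t_0)-f(y)$ is nondecreasing and vanishes at $x_0-t_0$. It is positive at $a$, because $f$ increases on $[r_N,\infty)$. It is negative at $r_N-2t_0$, because this point is less than $a$ and
\begin{equation}\label{eq:left}
f(y)\ge f(r_1)>f(r_N)\quad\mbox{for all } y\le a\,.
\end{equation}
Therefore $x_0-t_0<a$ and $x_0+t_0>r_N$.

Suppose that a continuous $x(\cdot)$ as in the statement exists. Since the window shrinks to zero length, there is a largest $t_1<t_0$ at which one of its ends meets $[a,r_N]$. By \eqref{eq:chord} and \eqref{eq:left}, the right end is not $r_N$. Thus the window at $t_1$ is $[a,b]$. For $t$ slightly larger than $t_1$, the left end is $a-h$ with $h>0$ small. By \eqref{eq:chord}, the right end is then $b-(f'(a)/f'(b)+o(1))\,h$. Since $f'(a)>f'(b)>0$, this gives $2t<b-a=2t_1$, a contradiction.
\end{proof}

\begin{remark}
All our successes come from Lemma~\ref{lem:success} and all our failures from Lemma~\ref{lem:failure}. The theorems below are therefore unchanged if any continuous solution of \eqref{eq:chord} is accepted in Step~2. They also hold for any measurable rule for choosing $t_0$.
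\end{remark}

\section{Random Polynomials}

Fix $\alpha>1/2$. Let $X,X_1,\dots,X_N$ be independent, with density
\[
\rho(x):=\gamma\,[x(1-x)]^{\alpha-1}\,,\quad 0<x<1\,,\qquad \gamma:=\Gamma(2\alpha)/\Gamma(\alpha)^2\,,
\]
and let $p_n$ be the probability that Algorithm~\ref{algo} fails for
\begin{equation}\label{eq:model}
f(x):=\int_{1/2}^x\ \prod_{i=1}^N(y-X_i)\,dy\,.
\end{equation}
The normalization of $f$ does not affect \eqref{eq:ode}. The choice of the interval $[0,1]$ is immaterial by scale-shift invariance~\cite[Lemma~2]{ABK}. The uniform case is $\alpha=1$.

The polynomial $\wt f(x):=f(1-x)$ has the same law as $f$. A tilde marks any quantity computed for $\wt f$; for example, $\wt r_1=1-r_N$. Limits are taken as $n\to\infty$ through even values, and $c,C$ denote positive constants that do not depend on $n$. We put
\[
L:=\log N\,,\qquad \delta:=N^{-1/\alpha}\,.
\]
Thus $\delta$ is the typical spacing of the outermost critical points.

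The next lemma will show that $|f'|$ decreases quickly from either end of the interval towards its centre. Define $\omega(y)$ to be $y^\alpha$, $y\log(1/y)$ or $y$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Define $\omega_1(y)$ to be $y^{\alpha-1}$ if $\alpha<1$, and $\log(1/y)$ if $\alpha\ge1$.

\begin{lemma}[Decay]\label{lem:decay}
Let $0\le\sigma\le1/8$, with $\sigma=0$ if $\alpha<1$. Let $z,z_1,\dots,z_m$, $m\ge2$, be independent copies of $X-\sigma$ conditioned on $X>\sigma$, and put $Q(y):=\prod_{i=1}^m(1-y/z_i)$. There are $\nu\in(0,1/4]$, $c$ and $C$, depending only on $\alpha$, such that, for $0<y\le1/2-\sigma$,
\[
\dE\,|Q(y)|^\nu\le e^{-cm\omega(y)}\,,\qquad
\dE\,\Big|\frac{d}{dy}|Q(y)|^\nu\Big|\le C\,m\,\omega_1(y)\,e^{-cm\omega(y)}\,.
\]
\end{lemma}
\begin{proof}
Put $Y:=\log|1-y/z|$.

{\sc Step 1:} We show that $\dE Y\le-c\,\omega(y)$. For $\alpha=1$, put $v:=y/(1-\sigma)\in[y,1/2]$. Then $\dE Y=v\log v+(1-v)\log(1-v)\le y\log y$.

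For $\alpha>1$, the density $\rho$ is symmetric and unimodal. Hence the law of $X$ given $X>\sigma$ is a mixture of uniform laws on intervals $(l,l')\subset(0,1)$ with $l+l'\ge1$. The mean of $\log|x-r|$ over $r\in(l,l')$ has the derivative
\[
\frac1{l'-l}\,\log\frac{|x-l|}{l'-x}\le0\qquad\mbox{for } x\le1/2\,.
\]
For $0\le x\le1/4$ this derivative is at most $-1$. Indeed, if $x<l$ it is the mean of $-1/(r-x)$, and if $x>l$ then $l'-x\ge3(x-l)$. Integration over $[\sigma,\sigma+y]$ gives $\dE Y\le-\min\{y,1/8\}\le-y/4$.

For $\alpha<1$, put $V:=x(1-x)$ and $v:=y(1-y)$. Since $(x-y)(1-x-y)=V-v$, symmetry gives $2\,\dE Y=\gamma\int_0^1\log|1-v/V|\,V^{\alpha-1}dx$. The same integral with $\alpha=1/2$ vanishes, because the logarithmic potential of the arcsine law is constant on $[0,1]$. Therefore
\[
2\,\dE Y=\gamma\int_0^1\log\Big|1-\frac vV\Big|\,\Big(V^{\alpha-1/2}-(v/2)^{\alpha-1/2}\Big)\,\frac{dx}{\sqrt V}\,.
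\]
The integrand is nonpositive. For $3y/4\le x\le y$ we have $3v/4\le V\le v$, and there the integrand is at most $-c\,y^{\alpha-1}$. This completes Step~1.

{\sc Step 2:} For $\alpha\ge1$ the density of $z$ is bounded. For $\alpha<1$ it is at most $Cz^{\alpha-1}$ on $(0,3/4]$, and $|Y|\le Cy$ when $z>3/4$. In both cases the substitution $z=yw$ gives
\[
\dE\big[Y^2e^{|Y|/4}\big]\le C\,\omega(y)\,,\qquad \dE\big[z^{-\nu}|z-y|^{\nu-1}\big]\le C_\nu\,\omega_1(y)\,.
\]
Now $e^{\nu Y}\le1+\nu Y+\nu^2Y^2e^{|Y|/4}$. By Step~1, a small enough $\nu$ therefore gives $\dE e^{\nu Y}\le e^{-c\omega(y)}$. Both assertions follow from independence, with the product rule for the second.
\end{proof}

\section{Failure Rate for Bounded Densities}

In this section $\alpha\ge1$. For $\alpha>1$ put $\kappa:=\dE[1/X]=(2\alpha-1)/(\alpha-1)$. Define
\[
(\lambda,\theta):=\begin{cases}(NL,\ 1/2)\,,&\alpha=1\,,\\ (\kappa N,\ 1)\,,&\alpha>1\,,\end{cases}
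\qquad \eps:=\frac1{\lambda\delta}\,,\quad M:=\log^3\frac1\eps\,,\quad \ell:=\max\{\sqrt N,N\delta\}\,.
\]
Near the ends of the interval, $f$ varies on the scale $1/\lambda$. The ratio $\eps$ of this scale to the spacing $\delta$ tends to zero, and it will be the order of $p_n$.

Put $u_{ki}:=\lambda(r_i-r_k)$ for $i>k$, and
\[
g_k:=\lambda(r_{k+1}-r_k)\,,\qquad q_k(u):=\prod_{i>k}\Big(1-\frac u{u_{ki}}\Big)\,,\qquad U_k:=\lambda\Big(\frac12-r_k\Big)\,.
\]
With $A_k:=\prod_{i>k}(r_i-r_k)$, define the heights
\[
H_1:=A_1/\lambda^2\,,\qquad H_2:=A_2/\lambda^3\,,\qquad H_3:=g_2\,(g_1+g_2)\,A_3/\lambda^4\,.
\]
For $k=1,2,3$, the rescaled polynomials $\phi_k(u):=f(r_k+u/\lambda)/H_k$ satisfy $\phi_k(U_k)=0$ and
\begin{equation}\label{eq:phi}
\phi_1'=u\,q_1\,,\qquad \phi_2'=-u\,(u+g_1)\,q_2\,,\qquad
\phi_3'=u\Big(1+\frac u{g_2}\Big)\Big(1+\frac u{g_1+g_2}\Big)q_3\,.
\end{equation}
We compare the two ends of the interval by means of $D_k:=\log(H_k/\wt H_1)$.

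\subsection{Properties of the outermost critical points}

\begin{definition}
Given a sequence $\eta_N\to0$, we call $f$ {\em regular} if both $f$ and $\wt f$ satisfy the following.
\begin{itemize}
\item[(R1)] $r_5\le\delta L^2$, and at most one of $g_1,\dots,g_4,\wt g_1,\dots,\wt g_4$ is less than $M$.
\item[(R2)] For $k\le3$, the sum of $1/u_{ki}$ over the indices $i$ with $u_{ki}\ge M$ is within $\eta_N$ of $1$.
\item[(R3)] For $v=\ell/L$ and $v=\ell L$, the sum $\sum_{i>1}1/(u_{1i}+v)$ is within $\eta_N$ of $\theta$.
\item[(R4)] For $k\le3$ and $M\le u\le U_k$, we have $|q_k(u)|\le u^{-5}$.
\end{itemize}
\end{definition}

\begin{lemma}[Regularity]\label{lem:regular}
The sequence $\eta_N\to0$ can be chosen so that $f$ is regular with probability $1-o(\eps)$.
\end{lemma}
\begin{proof}
Let $G$ be the distribution function of $X$. The variables $\xi_i:=r_i/\delta$ and $\wt\xi_i:=\wt r_i/\delta$, $i\le5$, have on their range the joint density
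\begin{equation}\label{eq:density}
\frac{N!\,\delta^{10}}{(N-10)!}\,\big(1-G(\delta\xi_5)-G(\delta\wt\xi_5)\big)^{N-10}\,\prod_{i=1}^5\rho(\delta\xi_i)\,\rho(\delta\wt\xi_i)\ \le\ C\,e^{-c(\xi_5+\wt\xi_5)}\,.
\end{equation}
Here we used $\rho(x)\le\gamma x^{\alpha-1}$ and $G(x)\ge cx^\alpha$. Since $\xi_{k+1}-\xi_k=\eps g_k$, condition (R1) fails with probability $O(e^{-cL^2}+M^2\eps^2)=o(\eps)$.

Now condition on $r_k=\sigma\le\delta L^2$. The differences $r_i-r_k$, $i>k$, are the order statistics of $m=N-k$ variables $z_i$ as in Lemma~\ref{lem:decay}. The sums in (R2) and (R3) have the conditional means
\[
\frac{m}{\lambda(1-G(\sigma))}\int_{M/\lambda}^{1-\sigma}\frac{\rho(\sigma+z)}z\,dz
\qquad\mbox{and}\qquad
\frac{m}{\lambda(1-G(\sigma))}\int_0^{1-\sigma}\frac{\rho(\sigma+z)}{z+v/\lambda}\,dz\,.
\]
These tend to $1$ and $\theta$, uniformly in $\sigma$. For $\alpha=1$ this holds because $\log(\lambda/M)\sim L$ and $\log(\lambda/v)\sim L/2$. For $\alpha>1$, the range $z\le\sigma$ contributes $O(\sigma^{\alpha-1}L)=o(1)$ to each integral, and the rest tends to $\kappa$ by dominated convergence.

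The summands are independent and lie in $[0,1/M]$ for large $N$. By Bernstein's inequality, a deviation from the mean by a fixed $\eta\in(0,1)$ has probability at most $2e^{-c\eta^2M}=o(\eps)$. Letting $\eta$ decrease slowly enough gives (R2) and (R3).

Finally, $m\,\omega(u/\lambda)\ge c\sqrt u$ for $1\le u\le\lambda/2$. (For $\alpha=1$, consider $u\le\sqrt\lambda$ and $u>\sqrt\lambda$ separately.) The function $(u^5|q_k(u)|)^\nu$ is absolutely continuous. Its maximum on $[M,U_k]$ is thus at most its value at $M$ plus the integral of the modulus of its derivative. By Lemma~\ref{lem:decay}, this maximum has expectation at most $CLe^{-c\sqrt M}$, which is $o(\eps)$ because $L=O(1/\eps)$. Markov's inequality gives (R4).
\end{proof}

To describe the numbers $D_k$, let $E_1,E_2,Z$ be independent. Take $E_1$ and $E_2$ to be standard Gamma variables with shape parameters $1$ and $2-1/\alpha$. Take $Z$ to be centred normal, with the same variance as $\log(X/(1-X))$. Put
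\begin{equation}\label{eq:Delta}
c_\alpha:=\alpha\Big(\frac\gamma\alpha\Big)^{1/\alpha}\Gamma\Big(2-\frac1\alpha\Big)\,,\qquad
\Delta:=\begin{cases}Z\,,&\alpha<2\,,\\ Z+W\,,&\alpha=2\,,\\ W\,,&\alpha>2\,,\end{cases}
\end{equation}
where $W:=\kappa\,(\alpha/\gamma)^{1/\alpha}\big(E_1^{1/\alpha}-E_2^{1/\alpha}\big)$.

\begin{lemma}[Comparison of the Ends]\label{lem:ends}\
\begin{itemize}
\item[(a)] For fixed $\eta>0$, $\dP(|D_1|<\eta)\le C\eta\,\eps+o(\eps)$, where $C$ does not depend on $\eta$.
\item[(b)] Let $J\subset[0,\infty)$ be a bounded interval of length $|J|>0$. Then $\dP(g_1\in J)\sim c_\alpha|J|\,\eps$.
\item[(c)] Conditionally on $g_1\in J$, each of $D_2/\ell$ and $D_3/\ell$ converges in law to a real random variable without atoms. The limit of $D_2/\ell$ is $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Condition on $r_2,\dots,r_N$. Then $r_1$ has density at most $C/r_2$, and
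\[
D_1=\sum_{1<i<N}\log\frac{r_i-r_1}{r_N-r_i}
\]
is a decreasing function of $r_1$. By (R2), its derivative is at most $-\lambda/2$ wherever $f$ is regular. So the values of $r_1$ for which $f$ is regular and $|D_1|<\eta$ form a set of measure at most $4\eta/\lambda$. It remains to note that $\dE[1/r_2]\le C/\delta$, by \eqref{eq:density}.

(b) Substitute $\xi_1=\xi_2-\eps g_1$ in \eqref{eq:density}, use dominated convergence, and integrate out the other variables. On the event $g_1\in J$, the density of $(\xi_2,\xi_3,\wt\xi_1)$, divided by $|J|\,\eps$, converges in $L^1$ to
\[
\gamma^4\,\xi_2^{2\alpha-2}\,(\xi_3\wt\xi_1)^{\alpha-1}\exp\big(-\gamma(\xi_3^\alpha+\wt\xi_1^{\,\alpha})/\alpha\big)\,,\qquad 0<\xi_2<\xi_3\,,\quad \wt\xi_1>0\,.
\]
The total mass is $c_\alpha$, which proves (b). We also see that $(\gamma/\alpha)(\wt\xi_1^{\,\alpha},\xi_2^\alpha)$ converges in conditional law to $(E_1,E_2)$.

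(c) Given $g_1\in J$, the polynomial is regular with probability tending to one. In that case $1\le g_2\le\lambda$, and for $k=2,3$,
\[
D_k=\sum_{k<i<N}\log\frac{r_i-r_k}{r_N-r_i}+O(L)\,.
\]
Condition further on $r_1,\dots,r_k$ and $r_N$, with $\xi_k$ and $\wt\xi_1$ bounded. Up to order, the terms are independent copies of
\[
\log\frac{X-r_k}{r_N-X}=\log\frac X{1-X}+\log\Big(1-\frac{r_k}X\Big)-\log\Big(1-\frac{\wt r_1}{1-X}\Big)\,,
\]
with $X$ conditioned on $r_k<X<r_N$. The density of $(X-r_k)/(r_N-r_k)$ is bounded and tends to $\rho$. Hence the third absolute moment of a term is bounded, and its variance tends to that of $Z$.

For $\alpha=1$ the mean of a term is zero. For $\alpha>1$, the first logarithm on the right has mean $O(\delta^\alpha L)=o(\delta)$, by symmetry. The second has mean $-\kappa r_k+o(\delta)$, since the range $X\le2r_k$ contributes $O(\delta^\alpha)$ and dominated convergence applies elsewhere. The third is treated in the same way. Lyapunov's central limit theorem now shows that $D_k/\ell$ tends in law to $Z$, $Z+\kappa(\wt\xi_1-\xi_k)$ or $\kappa(\wt\xi_1-\xi_k)$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Here $(\xi_k,\wt\xi_1)$ has the limit law found in (b) and is independent of $Z$.
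\end{proof}

\subsection{Shape of a regular polynomial}

This subsection and the next are deterministic. They concern a sequence of regular polynomials whose degrees tend to infinity. Define
\[
\Phi(u):=-(1+u)\,e^{-u}\,,\qquad \Phi_g(u):=P_g(u)\,e^{-u}\,,\qquad P_g(u):=u^2+(g+2)(u+1)\,.
\]
Then $\Phi'(u)=ue^{-u}$ and $\Phi_g'(u)=-u(u+g)e^{-u}$. We give $\Phi$, $\Phi_g$ and their derivatives the value $0$ at $u=\infty$.

\begin{lemma}[Limiting Shapes]\label{lem:shape}
If $g_1\to\infty$, then $\phi_1\to\Phi$. If $g_1\to g<\infty$, then $\phi_2\to\Phi_g$ and $\phi_3\to\Phi$. In each case $\phi_k$ and $\phi_k'$ converge uniformly on $[-R,U_k]$, for every fixed $R$.
\end{lemma}
\begin{proof}
For the values of $k$ in question, $g_k\to\infty$, by hypothesis or by (R1). Also by (R1), at most one of the $u_{ki}$ is less than $M$. Thus (R2) gives $\sum_i1/u_{ki}\to1$, while the largest term tends to zero. It follows that $q_k(u)\to e^{-u}$ locally uniformly, and that $|q_k(u)|\le(1+u)e^{-u/2}$ on $[0,M]$. Together with (R4) and \eqref{eq:phi}, this yields $|\phi_k'(u)|\le C(1+u)^{-2}$ on $[0,U_k]$. The lemma follows from $\phi_k(u)=-\int_u^{U_k}\phi_k'$ and dominated convergence.
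\end{proof}

The next lemma gives the slope of $f$ high up on an outer branch. For $\alpha=1$, the relative slope there is only half of the limiting value suggested by $\Phi$. This is the source of the number $\sqrt5$ in \eqref{eq:main}.

\begin{lemma}[Outer Slope]\label{lem:slope}
Suppose that $\wt g_1\to\infty$, and that $b>r_N$ satisfies $e^{c\ell}\le f(b)/\wt H_1\le e^{C\ell}$. Then $f'(b)=(\theta+o(1))\,\lambda f(b)$, uniformly in $b$.
\end{lemma}
\begin{proof}
Put $h(v):=f(r_N+v/\lambda)/\wt H_1$, $v_-:=\ell/L$ and $v_+:=\ell L$. We have $h(0)\to-1$ by Lemma~\ref{lem:shape}. Also $h'(v)=v\,\wt q_1(-v)$ lies between $v$ and $ve^{2v}$ for $v\ge0$. Hence $h(v_-)$ and $h'(v_-)$ lie between $1$ and $e^{o(\ell)}$. By (R3) and monotonicity,
\[
\frac{h''(v)}{h'(v)}=\frac1v+\sum_{i>1}\frac1{\wt u_{1i}+v}\ \to\ \theta
\]
uniformly on $[v_-,v_+]$. On this interval, therefore,
\[
h'(v)-h'(v_-)=(\theta+o(1))\,\big(h(v)-h(v_-)\big)\,.
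\]
Moreover $h'(v_+)\ge e^{\theta v_+/2}$, so $\log h(v_+)\ge c\,\ell L$. Thus $v=\lambda(b-r_N)$ lies in $[v_-,v_+]$, and the last display gives the assertion.
\end{proof}

\begin{lemma}[Two Wells]\label{lem:wells}
Suppose that $\wt g_1\to\infty$ and $g_1\to g\in[0,\infty]$. If $g=\infty$, put $k:=1$ and $I:=\dR$. Otherwise put $k:=3$ and $I:=(r_2,\infty)$. The following hold for large $N$.
\begin{itemize}
\item[(a)] If $D_k\to d\in[-\infty,\infty]\setminus\{0\}$, then $f$ has a unique minimizer $x^*$ on $I$, and \eqref{eq:S} holds for $a,b\in I$. Here $x^*=r_k$ if $d>0$, and $x^*=r_N$ if $d<0$.
\item[(b)] If $g<\infty$ and $D_2\to-\infty$, then $r_N$ is the unique global minimizer and \eqref{eq:S} holds.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We use only that $f$ is monotone on the two components of $I\setminus[r_k,r_N]$, that $g_k,\wt g_1\to\infty$, and that $\phi_k,\wt\phi_1\to\Phi$. These facts are symmetric in the two ends, so we may assume $d>0$. Put $\beta:=e^{-d}\in[0,1)$. By Lemma~\ref{lem:shape}, $f(r_k)/H_k\to-1$, whereas $f/H_k\ge-\beta+o(1)$ on $[r_{k+1},r_N]$. Hence $x^*=r_k$.

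Suppose that a pair $a,b\in I$ violates \eqref{eq:S} for infinitely many $N$. Then $f'(b)\le f'(a)<0$, so $b\in(r_{k+1},r_N)$. Along a subsequence,
\[
\frac{f(b)}{H_k}\to\beta\,\Phi(w)\,,\qquad \frac{f'(b)}{\lambda H_k}\to-\beta\,\Phi'(w)
\]
for some $w\in[0,\infty]$, with $w=\infty$ if $b\le1/2$. Since $\Phi(-2)>0$, monotonicity shows that $\lambda(a-r_k)\in[-2,0]$ for large $N$. So we may assume that $\lambda(a-r_k)\to v\le0$. In the limit,
\[
\Phi(v)=\beta\,\Phi(w)\,,\qquad |\Phi'(v)|\le\beta\,\Phi'(w)\,.
\]
The function $(\Phi')^2-2(\Phi+1)$ vanishes at $0$, and its derivative $2\Phi'(\Phi''-1)$ is nonpositive. Therefore
\[
\Phi'(v)^2\ge2\,(\beta\,\Phi(w)+1)>2\beta\,(\Phi(w)+1)\ge\beta^2\,\Phi'(w)^2\,,
\]
a contradiction.

(b) On $[r_1,1/2]$, both $f$ and $f'/\lambda$ are $O(H_2)=o(\wt H_1)$. The argument of (a) thus applies to $\wt f$, with $k=1$, $I=\dR$ and $\beta=0$.
\end{proof}

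\subsection{Outcome of the algorithm}

Define
\[
g_*:=\frac{2\sqrt{\theta(\theta+2)}}{1+\theta}=\begin{cases}2\sqrt5/3\,,&\alpha=1\,,\\ \sqrt3\,,&\alpha>1\,.\end{cases}
\]

\begin{proposition}[Outcome]\label{prop:outcome}
Suppose that $\wt g_1\to\infty$ and $g_1\to g\in[0,\infty]\setminus\{g_*,2\}$. If $g=\infty$, assume that $D_1$ has a nonzero limit in $[-\infty,\infty]$. If $g<\infty$, assume that $D_2/\ell$ and $D_3/\ell$ have finite nonzero limits. The following hold for large $N$.
\begin{itemize}
\item[(a)] Algorithm~\ref{algo} fails if, and only if, $g_*<g<2$ and $D_2>0$.
\item[(b)] The global minimizer is unique. It is $r_3$ if $g<2$, $D_2>0$ and $D_3>0$. Otherwise it is $r_1$ or $r_N$.
\end{itemize}
\end{proposition}
\begin{proof}
If $g=\infty$, or if $D_2/\ell$ has a negative limit, apply Lemmas~\ref{lem:wells} and~\ref{lem:success}. So assume that $g<\infty$ and that $D_2/\ell$ has a positive limit. On $[1/2,r_N]$, both $f$ and $f'/\lambda$ are $O(\wt H_1)=o(H_2)$. As $g_2\to\infty$, Lemma~\ref{lem:shape} gives
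\begin{equation}\label{eq:flat}
\max_{[r_3,r_N]}\big(|f|+|f'|/\lambda\big)=o(H_2)\,,\qquad \frac{f(r_1)}{H_2}\to\Phi_g(-g)=(2-g)\,e^g\,.
\end{equation}

{\sc Case 1:} $g>2$. By \eqref{eq:flat}, the unique global minimizer is $r_1$. Suppose that a pair $a,b$ violates \eqref{eq:S} for infinitely many $N$. Then $f'(b)\le f'(a)<0$, so $b\in(r_2,r_N)$ and $f(a)=f(b)=O(H_2)$. By monotonicity, $\lambda(a-r_2)$ is bounded. Along a subsequence, $\lambda(a-r_2)\to v\le-g$ and $\lambda(b-r_2)\to w\in[0,\infty]$, with
\[
\Phi_g(v)=\Phi_g(w)\ge0\,,\qquad \Phi_g'(v)\ge\Phi_g'(w)\,.
\]
Now $\Phi_g+\Phi_g'=P_g'\,e^{-u}$ is nonnegative on $[0,\infty]$. Hence $P_g'(v)\ge0$. On the other hand, $P_g$ is convex and $P_g(v)\ge0>P_g(-g)$, so $P_g'(v)<0$. This contradiction proves \eqref{eq:S}, and the algorithm succeeds.

{\sc Case 2:} $g<2$. By \eqref{eq:flat}, every value of $f$ on $(-\infty,r_2]$ exceeds every value on $[r_3,r_N]$. Lemma~\ref{lem:wells}(a) therefore gives (b), and it gives \eqref{eq:S} for pairs with $a>r_2$. In any other pair we have $b>r_N$, so $f'(b)>0$. Thus only pairs with $a\in(r_1,r_2)$ can violate \eqref{eq:S}.

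For such an $a$, there is exactly one $b>r_N$ with $f(b)=f(a)$. Since $\log(f(b)/\wt H_1)=D_2+O(1)$, Lemma~\ref{lem:slope} applies. With $u:=\lambda(a-r_2)$ we obtain, uniformly in $a$,
\begin{equation}\label{eq:slopes}
\frac{f'(a)-f'(b)}{\lambda H_2}=\Phi_g'(u)-\theta\,\Phi_g(u)+o(1)=-e^{-u}\big[u(u+g)+\theta P_g(u)\big]+o(1)\,.
\end{equation}
The quadratic in brackets has positive leading coefficient and discriminant
\[
(1+\theta)^2g^2-4\theta(\theta+2)=(1+\theta)^2\,(g^2-g_*^2)\,.
\]
If $g<g_*$, then \eqref{eq:slopes} is negative for large $N$, and the algorithm succeeds by Lemma~\ref{lem:success}.

If $g_*<g<2$, fix $u$ at which the quadratic is negative. Since $P_g>0$ on $\dR$ for $g<2$, we have $-g<u<0$. So $a:=r_2+u/\lambda$ lies in $(r_1,r_2)$ for large $N$, and $f'(a)>f'(b)\ge c\lambda H_2$. Then $f'<f'(a)$ on $[r_3,r_N]$ by \eqref{eq:flat}, and on $[r_N,b]$ because $f'$ increases there. Finally, $r_3<(a+b)/2$ by (R1), and $f(r_N)<f(r_1)$. The algorithm fails by Lemma~\ref{lem:failure}.
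\end{proof}

\subsection{The failure rate}

\begin{theorem}[Failure Rate]\label{thm:rate}
If $\alpha=1$, then
\[
p_n\sim\frac{2\,(3-\sqrt5)}{3\,\log n}\,.
\]
If $\alpha>1$, then, with $c_\alpha$ and $\Delta$ as in \eqref{eq:Delta},
\[
p_n\sim(2-\sqrt3)\ \frac{\alpha-1}{2\alpha-1}\ c_\alpha\,\vartheta_\alpha\ n^{1/\alpha-1}\,,\qquad \vartheta_\alpha:=2\,\dP(\Delta>0)\,.
\]
Here $\vartheta_\alpha=1$ for $\alpha<2$, and $\vartheta_\alpha=2^{1/\alpha-1}$ for $\alpha>2$.
\end{theorem}
\begin{proof}
Fix $\eta>0$. There is $K>2$ with the following property: if $f$ is regular, $|D_1|\ge\eta$ and $N,g_1,\wt g_1>K$, then the algorithm succeeds and the global minimizer is $r_1$ or $r_N$. Otherwise, counterexamples with $K\to\infty$ would have a subsequence contradicting Proposition~\ref{prop:outcome} with $g=\infty$.

Let $\mathcal E$ be the event that $f$ is regular, that $|D_1|\ge\eta$, and that both $f$ and $\wt f$ satisfy the implication
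\[
g_1\le K\quad\Longrightarrow\quad |g_1-g_*|\ge\eta\,,\quad |g_1-2|\ge\eta\,,\quad \frac1{K'}\le\frac{|D_k|}\ell\le K'\ \ (k=2,3)\,.
\]
By Lemmas~\ref{lem:regular} and~\ref{lem:ends}, we can choose $K'$ so that $\dP(\mathcal E)\ge1-C\eta\,\eps$ for large $N$, with $C$ independent of $\eta$.

Put $\mathcal F:=\{g_*<g_1<2,\ D_2>0\}$. For large $N$, on $\mathcal E$, the algorithm fails exactly when $\mathcal F$ or $\wt{\mathcal F}$ occurs. Indeed, in a sequence of counterexamples we may assume, after reflection, that $g_1\le K$. Then $\wt g_1\ge M$ by (R1), and a subsequence contradicts Proposition~\ref{prop:outcome}.

The events $\mathcal F$ and $\wt{\mathcal F}$ have the same probability and are disjoint on $\mathcal E$. Since $\eta$ is arbitrary, Lemma~\ref{lem:ends} yields
\[
p_n=2\,\dP(\mathcal F)+o(\eps)=(2-g_*)\,c_\alpha\,\vartheta_\alpha\,\eps+o(\eps)\,.
\]
For $\alpha<2$ the variable $\Delta$ is symmetric, so $\vartheta_\alpha=1$. For $\alpha>2$ we have $\dP(\Delta>0)=\dE e^{-E_2}=2^{1/\alpha-2}$. It remains to insert the values of $\eps$ and $g_*$, and $c_1=1$.
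\end{proof}

\begin{corollary}[Position of the Minimizer]\label{cor:position}
Let $\alpha=1$. The global minimizer is one of $r_1,r_3,r_{N-2},r_N$ with probability $1-o(1/\log n)$. The probability that it is neither $r_1$ nor $r_N$ is asymptotic to $2/\log n$. Given this last event, Algorithm~\ref{algo} succeeds with probability tending to $\sqrt5/3$.
\end{corollary}
\begin{proof}
Suppose that $f$ is regular and $g_1<2$. Then $A_2/A_3=(g_2/\lambda)\,q_3(-g_2)$, where $1\le q_3(-g_2)\le e^{2g_2}$ and $1\le g_2\le L^3$. Hence $D_2-D_3=O(L^3)=o(\ell)$, so $D_2$ and $D_3$ have the same sign on $\mathcal E$. Now repeat the proof of Theorem~\ref{thm:rate}, using both parts of Proposition~\ref{prop:outcome}.
\end{proof}

\section{Failure Rate for Unbounded Densities}

For $\alpha<1$, the polynomial varies near the ends on the same scale $\delta$ as the spacing of its critical points. We show that a fixed pattern of finitely many critical points on this scale can force a failure.

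\begin{theorem}[Persistence of Failure]\label{thm:unbounded}
If $1/2<\alpha<1$, then $\liminf_{n\to\infty}p_n>0$.
\end{theorem}
\begin{proof}
The pattern will consist of $K$ points, where $K$ is chosen in Step~2.

{\sc Step 1:} We first control the other $m:=N-K$ points. For a sample $X_1,\dots,X_m$, put $q(\xi):=\prod_i(1-\delta\xi/X_i)$, and define $\wt q$ in the same way from the $1-X_i$. Let $U:=1/(2\delta)$. Call the sample {\em admissible} if
\begin{itemize}
\item[(A1)] $|q(\xi)|$ and $|\wt q(\xi)|$ are at most $Be^{-c_0\xi^\alpha}$ on $[0,U]$;
\item[(A2)] $\sum_i\delta/X_i\le B$, \ $\sum_i\delta/(1-X_i)\le B$ \ and \ $\sum_i\delta/(1-X_i+\delta L)\le BL^{\alpha-1}$;
\item[(A3)] $\sum_i\log(X_i/(1-X_i))\ge N^{1/4}$.
\end{itemize}
There are $B$ and $c_0>0$, independent of $K$, such that the sample is admissible with probability at least $1/4$ for large $N$. Indeed, for small $c_0$, Lemma~\ref{lem:decay} bounds the expected total variation of $(e^{c_0\xi^\alpha}|q(\xi)|)^\nu$ on $[0,U]$ by $C\int_0^\infty\xi^{\alpha-1}e^{-c\xi^\alpha}d\xi<\infty$. Next, $\dE\sum_i\delta/(X_i+s\delta)\le Cs^{\alpha-1}$ and $\dP(\min_iX_i<s\delta)\le Cs^\alpha$ for $s>0$. So, by Markov's inequality and symmetry, (A1) and (A2) hold with probability at least $7/8$ if $B$ is large. The probability of (A3) tends to $1/2$ by the central limit theorem.

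Note that (A2) gives $X_i\ge\delta/B$ for all $i$, and $1-B\xi\le q(\xi)\le1$ on $[0,1/B]$.

{\sc Step 2:} We construct the pattern. Let
\[
\Psi(w):=(w-w_1)(w-w_2)\Big(\frac{\sin\sqrt w}{\sqrt w}\Big)^8=(w-w_1)(w-w_2)\prod_{j\ge1}\Big(1-\frac w{j^2\pi^2}\Big)^8\,.
\]
For $w_1=w_2=0$ this function is nonnegative and integrable on $[0,\infty)$. We can therefore fix $0<w_1<w_2<1$ so small that $S:=\int_{w_1}^\infty\Psi>0$. By the bounds on $q$, we can then fix $\tau\in(0,1/(2B))$ so small that
\[
\int_{w_1}^{U/\tau}\Psi(w)\,q(\tau w)\,dw\ge S/2
\]
for all admissible samples and large $N$.

The partial products of $\Psi$ are bounded in modulus by $(1+w)^2e^{8\sqrt w}$. Since $\alpha>1/2$, this bound is integrable against $e^{-c_0(\tau w)^\alpha}$. By (A1) and dominated convergence, the last inequality remains true, with $S/4$ on the right, when $\Psi$ is replaced by a suitable partial product. Let $K$ be the degree of this product.

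The integral depends continuously on the zeros of the product, uniformly over admissible samples. Hence there are $c_1>0$ and disjoint compact intervals $I_1<\dots<I_K$ of positive length in $(0,\infty)$, with $I_2\subset(0,1)$, such that
\begin{equation}\label{eq:pattern}
\int_{\zeta_1}^{U/\tau}R(w)\,q(\tau w)\,dw\ge c_1\,,\qquad R(w):=\prod_{j=1}^K(\zeta_j-w)\,,
\end{equation}
whenever $\zeta_j\in I_j$ for all $j$.

{\sc Step 3:} Suppose that the critical points of $f$ consist of an admissible sample and the points $\tau\delta\zeta_j$. We show that the algorithm fails. In the variable $w=x/(\tau\delta)$, a positive multiple $\phi$ of $f$ satisfies $\phi'(w)=-R(w)\,q(\tau w)$ and $\phi(U/\tau)=0$. Its first two critical points are $\zeta_1$ and $\zeta_2$, and $\phi(\zeta_1)\ge c_1$ by \eqref{eq:pattern}. At the point corresponding to $a:=(r_1+r_2)/2$, we have $c_1\le\phi\le C$ and $\phi'\ge c$.

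For $1/2\le x\le1+\delta L$, admissibility gives
\[
|q(x/\delta)|=\big|\wt q((1-x)/\delta)\big|\,\prod_i\frac{1-X_i}{X_i}\le\max\{B,e^{BL}\}\,e^{-N^{1/4}}\,.
\]
In this range $R$ is bounded by a power of $N$, so $\phi$ and $\phi'$ are uniformly $o(1)$ there. Since $r_N>1/2$ by (A3), it follows that $f(r_N)<f(r_1)$. It also follows that the point $b>r_N$ with $f(b)=f(a)$ exceeds $1+\delta L$.

For $x\ge1+\delta L$, (A2) gives $0<\phi''/\phi'\le\tau BL^{\alpha-1}+C\delta=o(1)$. Integrating $\phi''\le o(1)\,\phi'$ up to $b$, where $\phi\le C$, we find that $\phi'=o(1)$ throughout $1/2\le x\le b$. Thus Lemma~\ref{lem:failure} applies for large $N$.

{\sc Step 4:} Let $T$ count the $K$-tuples of distinct indices $(i_1,\dots,i_K)$ such that $X_{i_j}\in\tau\delta I_j$ for all $j$ and the remaining points are admissible. Since $\dP(X\in\tau\delta I_j)\ge c/N$, independence gives $\dE T\ge c$. Moreover, $T$ is at most the $K$th power of the number of points in $[0,\tau\delta\max I_K]$, which is binomial with bounded mean. Hence $\dE T^2\le C$, and
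\[
p_n\ge\dP(T>0)\ge\frac{(\dE T)^2}{\dE T^2}\ge c\,.\qedhere
\]
\end{proof}

\section{Comparisons}

\subsection{Quadratic regularization}

The method of~\cite{ZZL}, in the form of~\cite[Algorithm~3]{ABK}, follows a zero of $\varphi_x$ instead of $\mu_x$. When the origin is the centre of the interval, as in the experiments of~\cite{ABK}, the function $\varphi$ in our coordinates is
\[
\varphi(x,t):=f(x)+\frac t2\Big(x-\frac12\Big)^2 .
\]

\begin{corollary}\label{cor:quad}
For $\alpha=1$, the failure probability of the trajectory method with quadratic regularization tends to one.
\end{corollary}
\begin{proof}
By symmetry, suppose that $f'(1/2)<0$. Let $r$ be the first critical point to the right of $1/2$. Then $\varphi_x(1/2,t)<0<\varphi_x(r,t)$ for all $t>0$. So the minimizer of the convex function $\varphi(\cdot,t_0)$ lies in $(1/2,r)$, and the trajectory cannot leave this interval. Success thus requires $r$ to be a global minimizer. By (R1) and Corollary~\ref{cor:position}, this has probability tending to zero.
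\end{proof}

\subsection{The reported experiments}

The experiments in~\cite[Section~6.4]{ABK} are described as having uniformly distributed ``extremal values''. We have read this as independent, uniformly distributed {\em positions} of the extrema. The quartic case supports this reading. Let $e_0,\dots,e_3$ be the four spacings into which the critical points divide $[0,1]$. The global minimizer is $r_1$ when $e_1>e_2$, whereas the quadratic method heads for $r_1$ when $e_0+e_1>e_2+e_3$. By exchangeability, these conditions disagree with probability $1/4$. This is a lower bound for the failure rate, and the reported rate is $26\%$.

Formula \eqref{eq:main} should not be used as an estimate for small degrees. The expansion parameter is $1/\log n$, and at $n=20$ the leading term is about $17\%$, against the observed $7\%$. We have not run new experiments, and our proof does not locate the degree at which $p_n$ is largest.

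\section{Conclusion}

We have determined the asymptotic failure rate of the Steklov trajectory method for polynomials with independent uniform critical points. The rate tends to zero, while that of quadratic regularization tends to one. To leading order, the failures are due to a single short gap between the two outermost critical points at one end of the interval. Within the symmetric Beta family with $\alpha>1/2$, the failure rate vanishes in the limit if, and only if, $\alpha\ge1$.

For $1/2<\alpha<1$ we have proved only a positive lower bound, and the limit of $p_n$ remains to be found. The range $\alpha\le1/2$ is not covered. There the logarithmic potential of $\rho$ no longer has strict maxima at the ends of the interval, so an analysis of the interior critical points would be needed.

\end{document}
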